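# Market Share Constraints beyond the Multinomial Logit Model: Value of Randomization under Regular Choice Models and Approximability under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

We study assortment optimization when the purchase probability of each product class must either be zero or reach a threshold. Zhu, Rusmevichientong and Topaloglu introduced this problem under the multinomial logit model and asked about other choice models. We consider randomized and deterministic assortments, and allow the thresholds to be relaxed by a factor of $1-\epsilon$.

When each class is a single product, we find the exact worst-case value of randomization. Under every regular choice model, including every random utility model, one assortment that meets the relaxed thresholds earns a $\frac{1-\epsilon}{\ln(1/\epsilon)}$ fraction of the randomized optimum. Under every Markov chain choice model, the fraction improves to $\frac{1+\sqrt\epsilon}{2}$, which is $\frac12$ with no relaxation. Both fractions are best possible.

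We then study approximability under the Markov chain choice model, where some relaxation is needed for any constant-factor guarantee unless $P=NP$. With arbitrary classes, we give a polynomial-time algorithm for the randomized variant that meets the relaxed thresholds and earns an $\frac{\epsilon}{32}$ fraction of the optimum. For fixed $\epsilon\le\frac13$, any fraction above $2\epsilon$ is NP-hard. For the deterministic variant with arbitrary classes, every constant fraction is NP-hard for every fixed $\epsilon<1$. With singleton classes, we obtain an $\frac{\epsilon}{4}$ fraction with a deterministic assortment.

## 1. Introduction

A retailer that carries a product, or deals with a vendor, needs enough demand to justify doing so. Zhu et al. (2026) capture this requirement with market share constraints that bind only for the product classes that the retailer uses. They work with the multinomial logit model, where all interaction between products passes through one number, the no-purchase probability. Once this number is guessed, their problem becomes a knapsack problem. In richer choice models, no such number exists. Whether a product reaches its threshold depends on which of its close substitutes are offered, and these are the substitution patterns that the multinomial logit model cannot express.

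In this paper, we address their two main questions for general choice models. The first is how much a retailer gains by randomizing the assortment. The second is how well the problem can be approximated. In the randomized variant, we choose a distribution over assortments and the constraints apply to expected purchase probabilities. In the deterministic variant, we choose one assortment. We call a solution $\epsilon$-feasible if each class with positive market share gets at least $1-\epsilon$ times its threshold.

**Main Contributions:** We give sharp bounds on the value of randomization, approximation algorithms, and hardness results.

*Value of Randomization under Regular Choice Models.* With singleton classes, the randomized optimum is at most $\frac{\ln(1/\epsilon)}{1-\epsilon}$ times the revenue of the best $\epsilon$-feasible assortment. The only assumption is that removing a product never hurts another product. We construct the assortment by intersecting a random number of samples from the randomized solution. The constant is exact for every $\epsilon\in(0,1)$, already for mixtures of two multinomial logit models. With $\epsilon=0$ and $n$ products, the worst-case ratio is $n$.

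*Value of Randomization under the Markov Chain Choice Model.* With singleton classes, the exact worst-case ratio is $\frac{2}{1+\sqrt\epsilon}$. Thus, the factor of two that Zhu et al. (2026) prove for the multinomial logit model holds for every Markov chain choice model, with no violation of the constraints.

*Approximation Algorithms and Complexity.* Under the Markov chain choice model, exact constraints make both variants as hard to approximate as independent set. The table gives the fraction of the optimal revenue that an $\epsilon$-feasible solution can guarantee in polynomial time, for fixed $\epsilon\in(0,1)$. The negative entries assume $P\ne NP$.

| | Singleton classes | Arbitrary classes |
|---|---|---|
| Randomized | at least $\epsilon/4$ | at least $\epsilon/32$; at most $2\epsilon$ if $\epsilon\le 1/3$ |
| Deterministic | at least $\epsilon/4$ | no constant |

With arbitrary classes, randomization is therefore what makes the problem approximable. The guarantee for singleton classes follows from a structural result. There is always an assortment that earns an $\frac\epsilon4$ fraction of the *unconstrained* optimum, while each offered product keeps a $1-\epsilon$ fraction of the demand that it would get if offered alone.

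**Related Literature:** The closest work is Zhu et al. (2026). Under the multinomial logit model, they give an FPTAS for the randomized variant and an $\epsilon$-feasible $(1-\epsilon)$-approximation for the deterministic variant. They show that the value of randomization is two for singleton classes and unbounded for arbitrary classes. El Housni et al. (2025) and Deng et al. (2026) bound the ratio between the market shares of offered products, also under the multinomial logit model. Chen et al. (2022), Barre et al. (2023) and El Housni et al. (2024) study fairness, visibility and covering constraints, which cannot be avoided by dropping products.

Berbeglia and Joret (2020) study unconstrained assortments under regular choice models. Blanchet et al. (2016) introduce the Markov chain choice model and show that it contains the multinomial logit model. Feldman and Topaloglu (2017) give a sales-based formulation and a decomposition into nested assortments. Désir et al. (2020) and Udwani (2021) give constant-factor approximations under packing constraints on the offered set. Zhang et al. (2026) follow a customer's path past her purchase, and combine this idea with independent sampling to extract revenue from random candidate sets. Our Lemmas 2.2 and 2.3 are versions of these known path and decomposition arguments. None of these papers imposes minimum market shares on the offered products. We also draw on fractional local ratio (Bar-Yehuda et al. 2006) and on sampling followed by alteration, as in contention resolution (Chekuri et al. 2014).

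**Organization:** Section 2 gives the formulation and the hardness results. Section 3 treats the value of randomization. Section 4 develops an approximation framework, which Sections 5 and 6 apply to the two variants. Section 7 concludes.

## 2. Problem Formulation and Complexity

The products $\mathcal N=\{1,\dots,n\}$ are partitioned into classes $\mathcal N^k$ for $k\in\mathcal K$. Product $i$ has revenue $r_i\ge0$ and class $k$ has threshold $\beta^k>0$. With singleton classes, we write $\beta^i$ for the threshold of product $i$. Under assortment $S$, product $i$ is purchased with probability $\phi_i(S)$, which is zero for $i\notin S$. We write $\phi(S)$ for the vector of these probabilities and set $R(S)=r\cdot\phi(S)$. The choice model is *regular* if $\phi_i(S)\ge\phi_i(T)$ whenever $i\in S\subseteq T$. Every random utility model is regular.

Let $\mathcal P$ be the convex hull of $\{\phi(S):S\subseteq\mathcal N\}$, which is the set of sales vectors of randomized assortments. Writing $x(A)=\sum_{i\in A}x_i$, we consider the problem

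$$\max_{x\in\mathcal X}\Big\{r\cdot x\;:\;x(\mathcal N^k)\in\{0\}\cup[(1-\epsilon)\beta^k,1]\quad\forall k\in\mathcal K\Big\}.\tag{Market-Share}$$

The randomized variant has $\mathcal X=\mathcal P$ and optimal value $\mathsf{opt_R}(\epsilon)$. The deterministic variant has $\mathcal X=\{\phi(S):S\subseteq\mathcal N\}$ and optimal value $\mathsf{opt_D}(\epsilon)$. We drop the argument when $\epsilon=0$. An *$(\alpha,\epsilon)$-approximation* for a variant is a polynomial-time algorithm that returns an $\epsilon$-feasible solution of that variant with at least $\alpha$ times its optimal revenue under exact constraints. Throughout, $\theta=1-\epsilon$.

In the *Markov chain choice model*, a customer starts at product $i$ with probability $\lambda_i$. She buys the product that she visits if it is offered. Otherwise, she moves from $i$ to $j$ with probability $\rho_{ij}$. All remaining probability goes to leaving without a purchase. We assume that the data are rational and that a customer who is offered nothing eventually leaves. This model is regular.

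The next theorem shows the limits of approximation. Its proof is in Appendix A.

**Theorem 2.1 (Computational Complexity)** *Under the Markov chain choice model, the following hold unless $P=NP$.*

*(a) For any fixed $\delta>0$, neither variant has an $(n^{\delta-1},0)$-approximation, even with singleton classes.*

*(b) For any fixed $\epsilon\in(0,\frac13]$ and $\alpha\in(2\epsilon,1]$, the randomized variant with arbitrary classes has no $(\alpha,\epsilon)$-approximation.*

*(c) For any fixed $\epsilon\in[0,1)$ and $\alpha\in(0,1]$, the deterministic variant with arbitrary classes has no $(\alpha,\epsilon)$-approximation.*

All numbers in the reductions are ratios of polynomially bounded integers, so pseudo-polynomial algorithms are excluded as well.

**Sales-Based Formulation:**

Under the Markov chain choice model, imagine that the customer keeps walking after her purchase until she leaves. Let $q_j(A)$ be the probability that a walk started at $j$ ever visits $A$, so $q_j(A)=1$ for $j\in A$. Define

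$$D(A)=\sum_{j\in\mathcal N}\lambda_j\,q_j(A)=\sum_{i\in A}\phi_i(A),\qquad L(x,A)=\sum_{j\in\mathcal N}x_j\,q_j(A).$$

We write $q_j(i)$ and $L(x,i)$ when $A=\{i\}$. We call $d_i=D(\{i\})=\phi_i(\{i\})$ the *standalone demand* of product $i$. All these quantities can be computed by solving linear systems.

**Lemma 2.2 (Path Decomposition)** *The quantity $L(\phi(S),A)$ is nondecreasing in $S$, and it equals $D(A)$ when $A\subseteq S$. Hence, $L(x,A)\le D(A)$ for all $x\in\mathcal P$.*

*Proof:* By the strong Markov property, $L(\phi(S),A)$ is the probability that the walk visits $S$, and visits $A$ at or after its first visit to $S$. This event grows with $S$. If $A\subseteq S$, then it is the event that the walk visits $A$. The last claim follows by comparing with $S=\mathcal N$ and using linearity in $x$. ∎

Conversely, these inequalities describe $\mathcal P$, and we only need to check them on the support.

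**Lemma 2.3 (Sales-Based Formulation)** *Suppose that $x\ge0$ and $L(x,i)\le d_i$ for all $i$ with $x_i>0$. Then $x\in\mathcal P$. In polynomial time, we can index the support of $x$ as $1,\dots,m$ and find $p_1,\dots,p_m\ge0$ with $\sum_t p_t\le1$ and $x=\sum_{t}p_t\,\phi(\{t,\dots,m\})$.*

*Proof:* We show by induction on the size of the support $S$ that if $\mu\ge 0$ and $L(x,i)\le\mu\, d_i$ for all $i\in S$, then such a decomposition exists with total weight at most $\mu$. The claim is trivial for $S=\varnothing$. Otherwise, each $i\in S$ has $0<x_i\le L(x,i)\le\mu\, d_i$, so $d_i>0$ and $\phi(S)\neq0$.

Let $p=\min\{x_i/\phi_i(S):\phi_i(S)>0\}$ and $x'=x-p\,\phi(S)$. The vector $x'$ is nonnegative and has a smaller support. By Lemma 2.2, we have $0\le L(x',i)\le(\mu-p)\,d_i$ for all $i\in S$. Thus, $p\le\mu$ and the induction hypothesis applies to $x'$ and $\mu-p$. We index first the products that left the support, using zero weights if several left together.

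With $\mu=1$, we put the remaining probability on the empty assortment. The positive weights solve a triangular system with coefficients of the form $\phi_i(S)$, so they have polynomial encoding length. ∎

## 3. Value of Randomized Assortments

Throughout this section, each class is a single product. We prove two upper bounds and then show that both are tight.

**Regular Choice Models:**

A natural approach is to sample one assortment from the randomized solution and delete the products that miss their relaxed thresholds. This approach can lose a factor of $1/\epsilon$, because a product may be slightly below its relaxed threshold in almost every sample. Intersecting several samples gives each product several chances to do well, but it also gives the product several chances to be excluded. The logarithmic distribution balances the two effects exactly.

**Theorem 3.1 (Regular Choice Models)** *Under any regular choice model with singleton classes, we have $\mathsf{opt_R}\le n\,\mathsf{opt_D}$ and*

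$$\mathsf{opt_R}\le\frac{\ln(1/\epsilon)}{1-\epsilon}\;\mathsf{opt_D}(\epsilon)\qquad\forall\,\epsilon\in(0,1).$$

*Proof:* Let $x=\mathbb E[\phi(S)]$ be optimal for the randomized variant, where $S$ is a random assortment. If $x_i>0$, then $\phi_i(\{i\})\ge x_i\ge\beta^i$. Offering only the product with the largest value of $r_ix_i$ gives the first bound.

For the second bound, draw an integer $T\ge1$ with

$$\mathbb P\{T=t\}=\frac{\theta^t}{t\,\ln(1/\epsilon)}.$$

Let $I$ be the intersection of $T$ independent copies of $S$, and set $\widehat S=\{i\in I: x_i>0,\ \phi_i(I)\ge\theta x_i\}$. By regularity, each $i\in\widehat S$ has $\phi_i(\widehat S)\ge\theta x_i\ge\theta\beta^i$. Thus, $\widehat S$ is always $\epsilon$-feasible.

Fix $i$ with $x_i>0$. Call a sample $S$ *strong* if $\phi_i(S)\ge\theta x_i$, and *weak* if it contains $i$ but is not strong. Let $\omega$ be the probability that $S$ is weak and let $\mu=\mathbb E[\phi_i(S)\,\mathbf 1(S\text{ is strong})]$. Weak samples contribute at most $\omega\,\theta x_i$ to $x_i$, so $\mu\ge(1-\theta\omega)\,x_i$.

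Suppose that exactly one of the $T$ samples, say $S'$, is strong and all the others are weak. Then $i\in I\subseteq S'$, so regularity gives $i\in\widehat S$ and $\phi_i(\widehat S)\ge\phi_i(S')$. Summing over the value of $T$ and the position of the strong sample, we get

$$\mathbb E[\phi_i(\widehat S)]\;\ge\;\sum_{t\ge1}\frac{\theta^t}{t\ln(1/\epsilon)}\;t\,\omega^{t-1}\mu\;=\;\frac{\theta}{\ln(1/\epsilon)}\,\frac{\mu}{1-\theta\omega}\;\ge\;\frac{\theta}{\ln(1/\epsilon)}\,x_i.$$

Multiplying by $r_i$ and adding over the products, some realization of $\widehat S$ has the required revenue. ∎

**Markov Chain Choice Model:**

Under this model, no relaxation is needed for a constant bound. We scan the products in the order given by Lemma 2.3. When deciding on a product, we act as if all later products will be offered, so that no later decision can make it infeasible.

**Theorem 3.2 (Markov Chain Choice Model)** *Under the Markov chain choice model, given $x\in\mathcal P$ and $\epsilon\in[0,1)$, we can find in polynomial time an assortment $\widehat S$ in the support of $x$ such that $\phi_i(\widehat S)\ge(1-\epsilon)\,x_i$ for all $i\in\widehat S$ and $R(\widehat S)\ge\frac{1+\sqrt\epsilon}{2}\,r\cdot x$. Thus, with singleton classes,*

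$$\mathsf{opt_R}\le\frac{2}{1+\sqrt\epsilon}\;\mathsf{opt_D}(\epsilon).$$

*Proof:* By Lemmas 2.2 and 2.3, index the support of $x$ as $1,\dots,m$ so that $x=\sum_tp_t\,\phi(S_t)$ with $S_t=\{t,\dots,m\}$. Set $a_i=\phi_i(S_i)$. For $j<i$, let $g_{ji}$ be the probability that a walk started at $j$ enters $S_i$ and does so first at $i$. Conditioning on the first visit to $T$ gives

$$\phi_i(T)+\sum_{j<i}\phi_j(T)\,g_{ji}=a_i\qquad\text{whenever } S_i\subseteq T\subseteq S_1.\tag{1}$$

This identity applies to $T=S_t$ for $t\le i$. For $t>i$, its left side is zero. Averaging with the weights $p_t$ yields

$$\sum_{j<i}x_j\,g_{ji}\le a_i-x_i.\tag{2}$$

Set $\kappa_i=a_i/(a_i-\theta x_i)\ge1$. The denominator vanishes only when $\theta=1$ and $x_i=a_i$. In this degenerate case, (2) gives $g_{ji}=0$ for all $j<i$, and we set $\kappa_i=1$. For $j=m,\dots,1$, define the adjusted revenues

$$w_j=\max\Big\{0,\;r_j-\sum_{i>j}w_i\,\kappa_i\,g_{ji}\Big\}.$$

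Scan the products in the order $1,\dots,m$, and let $Q_i$ be the set of products accepted before $i$. Accept $i$ if $w_i>0$ and $\phi_i(Q_i\cup S_i)\ge\theta x_i$. Let $\widehat S$ be the set of accepted products. Because $\widehat S\subseteq Q_i\cup S_i$, regularity gives $\phi_i(\widehat S)\ge\theta x_i$ for all $i\in\widehat S$.

To bound the revenue, set $\ell_i=\sum_{j<i}\phi_j(\widehat S)\,g_{ji}$. For $j<i$, we have $\phi_j(Q_i\cup S_i)\le\phi_j(\widehat S)$, so (1) yields $\phi_i(Q_i\cup S_i)\ge a_i-\ell_i$. We claim that

$$\phi_i(\widehat S)+\kappa_i\,\ell_i\ge a_i\qquad\text{whenever }w_i>0.\tag{3}$$

If $i$ is accepted, then $\phi_i(\widehat S)\ge a_i-\ell_i$, and (3) follows from $\kappa_i\ge1$. If $i$ is rejected, then $\ell_i>a_i-\theta x_i$. This inequality excludes the degenerate case and gives $\kappa_i\ell_i>a_i$.

Multiplying (3) by $w_i$ and adding, we obtain

$$\sum_iw_i\,a_i\;\le\;\sum_j\phi_j(\widehat S)\Big(w_j+\sum_{i>j}w_i\,\kappa_i\,g_{ji}\Big)\;=\;R(\widehat S),$$

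where the equality holds because every accepted product has $w_j>0$. On the other hand, (2) gives

$$r\cdot x\;\le\;\sum_jx_j\Big(w_j+\sum_{i>j}w_i\,\kappa_i\,g_{ji}\Big)\;\le\;\sum_iw_i\big(x_i+\kappa_i\,(a_i-x_i)\big).$$

It remains to show that $x_i+\kappa_i(a_i-x_i)\le\frac{2}{1+\sqrt\epsilon}\,a_i$. This is clear in the degenerate case. Otherwise, setting $v=1-\theta x_i/a_i>0$, we have

$$\frac{x_i+\kappa_i\,(a_i-x_i)}{a_i}=\frac{2-v-\epsilon/v}{1-\epsilon}\le\frac{2-2\sqrt\epsilon}{1-\epsilon}=\frac2{1+\sqrt\epsilon}.\qquad∎$$

**Tightness of the Bounds:**

One family of instances matches all three bounds.

**Theorem 3.3 (Tightness)** *Fix $\epsilon\in[0,1)$ and $n\ge2$. Over mixtures of two multinomial logit models with $n$ singleton classes, the supremum of $\mathsf{opt_R}/\mathsf{opt_D}(\epsilon)$ is at least $n\,(1-\epsilon^{1/n})/(1-\epsilon)$. For $n=2$, the same holds for the multinomial logit model.*

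This lower bound equals $n$ when $\epsilon=0$, tends to $\frac{\ln(1/\epsilon)}{1-\epsilon}$ as $n\to\infty$, and equals $\frac2{1+\sqrt\epsilon}$ when $n=2$.

*Proof:* Fix $s\in(\epsilon^{1/n},1)$. We give instances with a parameter $\gamma$ such that, as $\gamma\to0$,

$$r_i\,\phi_i(S)\;\to\;1-s+s\,\mathbf 1(i=\min S)\qquad\forall\, i\in S.\tag{4}$$

All no-purchase weights are one. In the mixture, the first segment has probability $1-\gamma$ and gives every product the preference weight $\gamma(1-s)/s$. The second has probability $\gamma$ and gives product $i$ the weight $\gamma^{i-n-1}$. All revenues are $s/\gamma$. For $n=2$, we can instead use one segment with weights $(\frac{s}{1-s},\gamma)$ and revenues $(\frac1s,\frac1\gamma)$. Both instances satisfy (4).

Offer $\{j,\dots,n\}$ with probability $s^{j-1}(1-s)/(1-s^n)$, and let $\beta^i$ be the resulting purchase probability of product $i$. This solution is feasible by construction, and

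$$r_i\,\beta^i\;\to\;(1-s)\,\frac{1-s^{i-1}}{1-s^n}+\frac{s^{i-1}(1-s)}{1-s^n}=\frac{1-s}{1-s^n}.$$

Because $s^n>\epsilon$, we have $(1-\epsilon)\frac{1-s}{1-s^n}>1-s$. By (4), for small $\gamma$, the nonempty $\epsilon$-feasible assortments are exactly the singletons. Thus, $\mathsf{opt_D}(\epsilon)\to1$, whereas the revenue of the randomized solution tends to $n(1-s)/(1-s^n)$. Letting $s$ decrease to $\epsilon^{1/n}$ completes the proof. ∎

## 4. Approximation Framework

From now on, customers follow the Markov chain choice model. The framework builds a candidate solution for each class as if that class were offered alone. It then selects classes whose candidates interfere little with each other.

**Step 1. (Generate Candidates)** Find $x\in\mathcal P$ of the form $x=\sum_ky^ku^k$, where $y^k\in(0,1]$ and the candidate $u^k\in\mathcal P$ is supported on $\mathcal N^k$. Discard the classes that do not appear in this sum.

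**Step 2. (Price Interference)** For some $\Delta\ge1$, choose penalties $c^{\ell k}\ge0$ for the harm that class $\ell$ does to class $k$, such that

$$\sum_{\ell\ne k}y^\ell\,c^{\ell k}\le\Delta\;r\cdot u^k\qquad\text{for all }k.\tag{5}$$

**Step 3. (Select Classes)** Find a set of classes $\mathcal O$ with a large total net value, where the net value of class $k\in\mathcal O$ is $\Psi^k(\mathcal O)=r\cdot u^k-\sum_{\ell\in\mathcal O\setminus\{k\}}c^{\ell k}$.

**Step 4. (Build Solution)** Combine the candidates of the selected classes.

Condition (5) will come from Lemma 2.2, which gives

$$\sum_\ell y^\ell\,L(u^\ell,A)=L(x,A)\le D(A)\qquad\forall\,A\subseteq\mathcal N.\tag{6}$$

The next lemma carries out Step 3 for both variants.

**Lemma 4.1 (Selecting Classes)** *If (5) holds, then we can find in polynomial time a set $\mathcal O$ with $\Psi^k(\mathcal O)>0$ for all $k\in\mathcal O$ and $\sum_{k\in\mathcal O}\Psi^k(\mathcal O)\ge\frac{1}{4\Delta}\,r\cdot x$.*

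*Proof:* Include each class $k$ independently with probability $y^k/(2\Delta)$. By (5), given that $k$ is included, its expected net value is at least $\frac12\,r\cdot u^k$. Thus, the expected total is at least $r\cdot x/(4\Delta)$. This expectation is an explicit multilinear quadratic in the inclusion probabilities, so we can move them to zero or one, one at a time, without decreasing it. Then, while some selected class has nonpositive net value, we delete it. Doing so removes a nonpositive term and does not decrease the other terms. ∎

## 5. Approximation Algorithm for Randomized Variant

In this section, classes are arbitrary. A class may obtain its market share from some products and its revenue from others, so we must protect both.

**Theorem 5.1 (Randomized Variant)** *Under the Markov chain choice model with arbitrary classes, for any $\epsilon\in(0,1)$, the randomized variant has an $(\frac{\epsilon}{32},\epsilon)$-approximation.*

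By Theorem 2.1(b), the revenue guarantee is optimal up to an absolute constant unless $P=NP$.

*Proof:* We go through the steps of the framework.

**Generating Candidate Solutions:** Let $x^k$ denote the vector that agrees with $x$ on $\mathcal N^k$ and is zero elsewhere. We solve the linear program

$$Z=\max_{x\ge0,\;y\in[0,1]^{\mathcal K}}\Big\{r\cdot x\;:\;L(x,i)\le d_i,\quad L(x^k,i)\le y^kd_i,\quad x(\mathcal N^k)\ge\beta^ky^k\quad\forall k\in\mathcal K,\ i\in\mathcal N^k\Big\}.$$

Any feasible solution to the randomized variant is feasible here, with $y^k$ indicating whether class $k$ has positive market share. Thus, $Z\ge\mathsf{opt_R}$.

Let $(x,y)$ be optimal. If $y^k=0$, then $x^k=0$. Otherwise, set $u^k=x^k/y^k$, so that $u^k(\mathcal N^k)\ge\beta^k$. By Lemma 2.3, we have $x\in\mathcal P$, and we can compute a random assortment $A^k\subseteq\mathcal N^k$ that takes at most $n+1$ values and satisfies $\mathbb E[\phi(A^k)]=u^k$. In particular, $\mathbb E[D(A^k)]=u^k(\mathcal N^k)$.

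**Selecting the Classes:** For $\ell\ne k$ and for $i$ in the support of $u^k$, define

$$a^{\ell k}=\frac{\mathbb E[L(u^\ell,A^k)]}{u^k(\mathcal N^k)},\qquad b^\ell_i=\frac{L(u^\ell,i)}{d_i},\qquad c^{\ell k}=\frac2\epsilon\sum_{i:\,u^k_i>0}r_i\,u^k_i\,(a^{\ell k}+b_i^\ell).$$

The first quantity measures the harm to the market share of class $k$, and the second measures the harm to product $i$. By (6), we have $\sum_{\ell\ne k} y^\ell a^{\ell k}\le1$ and $\sum_{\ell\ne k} y^\ell b^\ell_i\le1$. Therefore, (5) holds with $\Delta=4/\epsilon$.

Let $\mathcal O$ be given by Lemma 4.1 and set $u=\sum_{k\in\mathcal O}u^k$. For $k\in\mathcal O$ and $i$ in the support of $u^k$, let $a^k$ and $b_i$ be the sums of $a^{\ell k}$ and $b^\ell_i$ over $\ell\in\mathcal O\setminus\{k\}$. Then

$$\Psi^k(\mathcal O)=\sum_{i:\,u^k_i>0}r_i\,u_i\Big(1-\frac2\epsilon\,(a^k+b_i)\Big).$$

This quantity is positive, so $a^k<\epsilon/2$ for all $k\in\mathcal O$. Let $G=\{i:u_i>0,\ b_i\le\epsilon/2\}$. Products outside $G$ contribute nonpositive terms, so

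$$\sum_{i\in G}r_i\,u_i\;\ge\;\sum_{k\in\mathcal O}\Psi^k(\mathcal O)\;\ge\;\frac{\epsilon}{16}\,Z.\tag{7}$$

**Preserving the Market Shares:** Draw the assortments $A^k$ independently, and set $A=\bigcup_{k\in\mathcal O}A^k$ and $z=\mathbb E[\phi(A)]\in\mathcal P$. By regularity, $z\le u$. For $k\in\mathcal O$, Lemma 2.2 and regularity give

$$D(A^k)=L(\phi(A),A^k)\le\sum_{i\in\mathcal N^k}\phi_i(A)+\sum_{\ell\in\mathcal O\setminus\{k\}}L(\phi(A^\ell),A^k).$$

Taking expectations and using independence, we obtain

$$z(\mathcal N^k)\ge(1-a^k)\,u^k(\mathcal N^k)\ge\Big(1-\frac\epsilon2\Big)\beta^k.\tag{8}$$

**Recovering the Revenue:** The solution $z$ loses little market share, but the lost sales may carry nearly all the revenue. We recover them with an $\epsilon/2$ fraction of the customers. Set $e_i=u_i-z_i$ for $i\in G$ and $e_i=0$ otherwise.

Consider $i\in G\cap\mathcal N^k$. Because $A^k\subseteq A$, the monotonicity in Lemma 2.2 gives $L(z,i)\ge L(u^k,i)$. Thus,

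$$L(e,i)\le L(u,i)-L(z,i)\le L(u,i)-L(u^k,i)=b_i\,d_i\le\frac\epsilon2\,d_i.$$

Lemma 2.3 requires such inequalities only on the support, so $\frac2\epsilon\,e\in\mathcal P$. By convexity, $\widehat x=(1-\frac\epsilon2)\,z+e$ belongs to $\mathcal P$.

The vector $\widehat x$ vanishes on the classes outside $\mathcal O$. By (8), it gives each $k\in\mathcal O$ a market share of at least $(1-\frac\epsilon2)^2\beta^k\ge(1-\epsilon)\beta^k$. For $i\in G$, we have $\widehat x_i=u_i-\frac\epsilon2z_i\ge\frac12u_i$, so (7) yields $r\cdot\widehat x\ge\epsilon Z/32$.

We do not need to compute $z$. Once $\mathcal O$ is known, we maximize the revenue over the vectors in $\mathcal P$ that vanish outside these classes and give each $k\in\mathcal O$ a market share of at least $(1-\epsilon)\beta^k$. By Lemmas 2.2 and 2.3, this problem is a linear program of polynomial size, and $\widehat x$ is feasible for it. Lemma 2.3 converts its optimal solution into a randomized assortment. ∎

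The theorem also covers personalized assortments for any number of observable customer types, each with its own Markov chain, when the thresholds apply to aggregate market shares. We make one copy of each product for each type, take the disjoint union of the chains weighted by the type probabilities, and keep all copies of a product in its class.

## 6. Controlled Violations for Deterministic Variant with Singleton Classes

By Theorem 2.1(c), a constant-factor guarantee for the deterministic variant requires a restriction on the classes. For singleton classes, we obtain one from a result that does not involve thresholds.

**Theorem 6.1 (Assortments with Little Cannibalization)** *Under the Markov chain choice model, for any $E\subseteq\mathcal N$ and $\epsilon\in(0,1)$, we can find in polynomial time an assortment $\widehat S\subseteq E$ such that*

$$\phi_i(\widehat S)\ge(1-\epsilon)\,d_i\quad\forall\, i\in\widehat S,\qquad R(\widehat S)\ge\frac\epsilon4\,\max_{T\subseteq E}R(T).$$

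*Consequently, with singleton classes, both variants have an $(\frac\epsilon4,\epsilon)$-approximation.*

*Proof:* Solve the linear program that maximizes $r\cdot x$ over the vectors in $\mathcal P$ supported on $E$. By Lemma 2.3, its value is $\max_{T\subseteq E}R(T)$. For each $i$ with $x_i>0$ in an optimal solution, set $u^i=\phi(\{i\})$ and $y^i=x_i/d_i\le1$. Use the penalties $c^{ji}=r_i\,d_j\,q_j(i)/\epsilon$. By (6), condition (5) holds with $\Delta=1/\epsilon$.

Let $\widehat S$ be given by Lemma 4.1, and set $\ell_i=\sum_{j\in\widehat S\setminus\{i\}}d_j\,q_j(i)$. The net value of $i\in\widehat S$ is $r_i\,(d_i-\ell_i/\epsilon)$. It is positive, so $\ell_i<\epsilon\, d_i$. By Lemma 2.2 and $\phi_j(\widehat S)\le d_j$, we get

$$\phi_i(\widehat S)=d_i-\sum_{j\in\widehat S\setminus\{i\}}\phi_j(\widehat S)\,q_j(i)\ge d_i-\ell_i\ge(1-\epsilon)\,d_i.$$

The first inequality also shows that $R(\widehat S)$ is at least the total net value, which is at least $\frac\epsilon4\,r\cdot x$.

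For the last claim, take $E=\{i:d_i\ge\beta^i\}$. Then $\widehat S$ is $\epsilon$-feasible. Every feasible solution to the randomized variant is supported on $E$, so $r\cdot x\ge\mathsf{opt_R}\ge\mathsf{opt_D}$. ∎

In the first part of the theorem, no factor larger than $\epsilon$ is possible. Consider the multinomial logit model with unit revenues and preference weights $v=n^{-1/2}$. If the products in a nonempty assortment $S$ keep a $1-\epsilon$ fraction of their standalone demands, then $\frac1{1+|S|v}\ge\frac{1-\epsilon}{1+v}$. This gives $R(S)\le\epsilon+v$, whereas $R(\mathcal N)\to1$ as $n$ grows.

Market share thresholds are one way to express economies of scale. Others include fixed costs for offered products and the safety stock costs in van Ryzin and Mahajan (1999). In each case, the profit $f_i(t)$ from a product with market share $t$ has $f_i(0)=0$, and $f_i(t)/t$ is nondecreasing.

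**Corollary 6.2 (Economies of Scale)** *Under the Markov chain choice model, given evaluation access to such profit functions and $\epsilon\in(0,1)$, we can find in polynomial time an assortment $\widehat S$ with*

$$\sum_if_i\big(\phi_i(\widehat S)\big)\ge\frac{\epsilon}{4(1-\epsilon)}\;\max_{T\subseteq\mathcal N}\sum_if_i\big((1-\epsilon)\,\phi_i(T)\big).$$

*Proof:* Apply Theorem 6.1 with $E=\{i:f_i(\theta d_i)>0\}$ and $r_i=f_i(\theta d_i)/(\theta d_i)$ for $i\in E$. Each $i\in\widehat S$ has $\phi_i(\widehat S)\ge\theta d_i$, so the left side is at least $R(\widehat S)$. For any $T$, we have $\phi_i(T)\le d_i$. Therefore, $\sum_if_i(\theta\phi_i(T))\le\theta\sum_{i\in E}r_i\,\phi_i(T)\le\theta\,R(T\cap E)$. ∎

With $\epsilon=\frac12$, this assortment earns at least a quarter of the optimal profit of a market that is half as large.

## 7. Conclusions

For singleton classes, we found the exact worst-case value of randomization under regular and Markov chain choice models. For arbitrary classes under the Markov chain choice model, unless $P=NP$, the best polynomial-time guarantee is of order $\epsilon$ for the randomized variant, and no constant is possible for the deterministic variant.

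Three questions remain. First, the constant for the randomized variant is only located between $\frac1{32}$ and $2$. Second, for singleton classes, we do not know whether a linear dependence on $\epsilon$ is necessary when comparing with the constrained optimum. Third, our algorithms use the Markov chain structure, and it would be useful to know which other regular choice models admit similar guarantees.

## Appendix A: Proof of Theorem 2.1

**Exact Constraints:**

For any $\delta>0$, it is NP-hard to approximate the maximum independent set in an $n$-vertex graph within a factor of $n^{1-\delta}$ (Zuckerman 2007). Given a graph, set $\eta=1/(8n^2)$. Each vertex $i$ is a product and a class, with $r_i=1$, $\lambda_i=1/n$ and $\beta^i=(1+\eta\deg(i))/n$. Set $\rho_{ij}=\eta$ for adjacent vertices and zero otherwise.

Let $m_i(S)$ be the number of neighbors of $i$ outside $S$. Walks with at least two steps contribute at most $\sum_{t\ge2}(n\eta)^t\le\eta/4$ to $n\,\phi_i(S)$. Thus, for $i\in S$,

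$$1+\eta\,m_i(S)\le n\,\phi_i(S)\le1+\eta\,m_i(S)+\eta/4\le2.$$

By the first inequality, each independent set $I$ is a feasible assortment with revenue at least $|I|/n$.

Conversely, let $x=\mathbb E[\phi(S)]$ be feasible and let $O$ be its support. Each $j\in O$ has $x_j\ge1/n$, so $\mathbb P\{j\in S\}\ge\frac12$. If $i,j\in O$ were adjacent, then we would get $n\,x_i\le1+\eta\,(\deg(i)-\frac12)+\eta/4<n\beta^i$, which is a contradiction. Thus, $O$ is independent, and the revenue of $x$ is at most $2|O|/n$. An $(\alpha,0)$-approximation for either variant therefore finds an independent set of at least $\alpha/2$ times the maximum size, which proves (a). ∎

**Complexity of the Randomized Variant:**

We reduce from maximum coverage, in the spirit of the hardness of allocation with delivery targets in Feige et al. (2008). The construction for Theorem 5.3 in Feige (1998) gives the following result for every $\delta>0$. Given a universe $U$, an integer $m$ and subsets $B_k$ of size $|U|/m$, it is NP-hard to distinguish between the case where $m$ of the subsets partition $U$ and the case where no $m$ subsets cover more than a $1-1/e+\delta$ fraction of $U$.

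Create a product $(u,k)$ with unit revenue for each $u\in B_k$. Class $k$ consists of these products and has threshold $1/m$. For each element $u$, link its products into a path with transition probabilities of one. A customer starts at the head of this path with probability $1/|U|$. Under any solution, the total market share of a collection of classes is at most the fraction of $U$ covered by their subsets.

Suppose that a partition exists, so $\mathsf{opt_R}=1$. An $(\alpha,\epsilon)$-approximation returns a solution with revenue $W\ge\alpha$. Let $\mathcal O$ be the classes with positive market share. If $|\mathcal O|\ge m$, then any $m$ of them cover a fraction of at least $1-\epsilon\ge\frac23>1-1/e$.

Otherwise, the subsets in $\mathcal O$ cover a fraction of at least $W$, and $|\mathcal O|/m\le W/(1-\epsilon)$. Add $m-|\mathcal O|$ subsets greedily. Because a partition exists, each covers at least a $1/m$ fraction of the uncovered elements. Using $1-W\le\exp(-\frac{W}{1-W/2})$, the uncovered fraction at the end is at most

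$$(1-W)\,\exp\Big(\frac{W}{1-\epsilon}-1\Big)\le e^{-1-c},\qquad c=\alpha\Big(\frac1{1-\alpha/2}-\frac1{1-\epsilon}\Big)>0.$$

In both cases, we find $m$ subsets whose coverage exceeds $1-1/e$ by a constant. Choosing $\delta$ below this constant proves (b). ∎

**Complexity of the Deterministic Variant:**

We use the multi-prover system in Section 2.3 of Feige (1998). An instance has variables $V$, labels $\{1,\dots,Q\}$ and $M$ tests. Each test $e$ involves $t$ distinct variables, and has a map $\pi_{e,v}$ on the labels for each of these variables $v$. Under an assignment $(a_v)$, two variables $v$ and $v'$ of test $e$ *agree* if $\pi_{e,v}(a_v)=\pi_{e,v'}(a_{v'})$. For any fixed $t\ge2$ and $\gamma>0$, it is NP-hard to distinguish between two cases.

- *Yes.* Under some assignment, all variables of every test agree.
- *No.* Under every assignment, at most a $\gamma$ fraction of the tests have two variables that agree.

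Every variable appears in the same number of tests. This number and $Q$ depend only on $t$ and $\gamma$.

Fix a rational $\delta\in(0,\alpha/12)$ and an integer $t>3/(1-\epsilon)$. Set $C=2\ln(1/\delta)$ and $\gamma=\delta^3/(tC)^2$. By repeating all tests a constant number of times, we may assume that $Q|V|\le\delta M$.

The idea is that a class can reach its threshold only by offering products that block the way to all of the revenue. Thus, a good assortment must use the same few blocked routes for many classes.

*Products and Classes.* For each test $e$ and each labeling $(a_v)$ of its variables under which they all agree, create a class. The class has one *reward product* with revenue one and $t$ *blockers* with revenue zero, one for each pair $(v,a_v)$. Arrange all blockers for the pair $(v,a)$ in a list, which we call *lane* $(v,a)$. Let $n_{va}$ be its length, and let $H$ be the largest lane length, which is bounded by a constant. Add *hubs* $1,\dots,Q+1$, each with revenue zero and its own class. With $n$ denoting the number of products, set $F=2^{-QH-1}$ and $\sigma=\delta F/n$. Every class has threshold $t\sigma$.

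*Choice Model.* A customer starts at hub 1 with probability $\frac12$ and at each blocker with probability $\sigma$. The transitions are as follows.

- From hub $a\le Q$, she moves directly to hub $a+1$ with probability $2^{-H-1}$. She enters each lane $(v,a)$ at its head with probability $2^{n_{va}-H-1}/|V|$. An empty lane leads directly to hub $a+1$.
- From a blocker in lane $(v,a)$, she continues with probability $\frac12$, moving to the next blocker or, at the end of the lane, to hub $a+1$.
- The reward products of each test form a path with transition probabilities of one. From hub $Q+1$, she enters each such path with probability $\sigma$.

Given an assortment $S$, call a lane *blocked* if it contains an offered product. Let $b_a$ be the fraction of variables $v$ for which lane $(v,a)$ is blocked. A customer leaving hub $a$ reaches hub $a+1$ without a purchase with probability $2^{-H}(1-b_a/2)$. The customers who start at blockers have total probability at most $n\sigma=\delta F$. Let $\mu$ be the fraction of tests with a reward product that is purchased with positive probability. Then

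$$R(S)\le\sigma MF\,\mu\,\Big(\prod_{a=1}^Q(1-b_a/2)+\delta\Big).\tag{9}$$

*Yes Case.* For each test, offer the whole class that matches the good assignment. Each offered blocker has market share at least $\sigma$, so the assortment is feasible. We have $\sum_ab_a=1$, so $\prod_a(1-b_a/2)\ge\frac12$. No hub is offered and each test has an offered reward product. Therefore, $\mathsf{opt_D}\ge\sigma MF/2$.

*No Case.* We show that every $\epsilon$-feasible assortment $S$ has $R(S)\le6\delta\,\sigma MF$. If $\sum_ab_a>C$, then the product in (9) is at most $\delta$ and the bound follows. Assume that $\sum_ab_a\le C$. By (9), it is enough to show that $\mu\le3\delta$.

Let $\Lambda_v$ be the set of labels $a$ for which lane $(v,a)$ is blocked. Because all variables appear equally often, the average of $\sum_{v\in e}|\Lambda_v|$ over the tests is at most $tC$. Discard the tests for which this sum exceeds $tC/\delta$. There are at most $\delta M$ of them. Also discard each test that has a class containing the first offered blocker of some lane. There are at most $Q|V|\le\delta M$ of them.

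Consider a remaining test with a reward product that is purchased with positive probability, and let $(a_v)$ be the labeling of the class of this product. The class has market share at least $(1-\epsilon)\,t\sigma>3\sigma$, to which its reward product contributes at most $\sigma$. Each offered blocker of the class follows another offered blocker in its lane. It is therefore purchased only by customers who start in that lane, and its market share is at most $\sigma(1+\frac12+\frac14+\cdots)=2\sigma$. Thus, the class offers at least two blockers, which means that $a_v\in\Lambda_v$ and $a_{v'}\in\Lambda_{v'}$ for two distinct variables of the test.

Now give each variable $v$ an independent uniform label from $\Lambda_v$, or any label if $\Lambda_v$ is empty. Each test in the previous paragraph has two agreeing variables with probability at least $(\delta/(tC))^2$. In the No case, such tests therefore form a fraction of at most $\gamma\,(tC/\delta)^2=\delta$ of all tests. Adding the discarded tests gives $\mu\le3\delta$.

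Because $6\delta<\alpha/2$, the revenue returned by an $(\alpha,\epsilon)$-approximation distinguishes between the two cases, which proves (c). ∎
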